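# Near-Optimal Closed-Form Inventory Policies for Pooled Log-Concave Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an $n$-period inventory problem with correlated, nonidentically distributed demand, and ask how much is lost by ordering from the means and covariance matrix alone. The benchmark is the best adaptive policy that knows the joint distribution and observes past total demands. Suppose that demand is nonnegative and is a sum of independent log-concave streams, none carrying more than a share $1/N$ of the variance in any direction. Suppose also that mean planned orders lie at least $3\ln(2nN)$ standard deviations above zero. We prove that a closed-form base stock rule then costs at most $1+O(\ln^3(2nN)/N)$ times the benchmark, once $N$ exceeds a constant multiple of $\ln^3(2nN)$. The covariance matrix and lead time are otherwise arbitrary, and the constants depend only on ratios of unit costs. The rate in $N$ is optimal up to logarithms. The proof rests on a central limit theorem for the Fisher information matrix that holds in every direction and is polylogarithmic in the dimension. Without pooling, the same rule is within a horizon-independent factor of optimal for nonnegative log-concave demand with zero lead time and forecast errors of comparable size.

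## 1. Introduction

Replenishment software usually computes an order in two steps. It forecasts demand by a linear rule, and it adds a safety stock equal to a normal quantile times the standard deviation of the forecast error. Only means and covariances enter this calculation. The usual defense is the central limit theorem (CLT): a warehouse serves many customers, so its demand should be nearly normal. A firm deciding whether to pay for a richer demand model needs to know whether this defense is sound.

Mamani, Nassiri, and Wagner (2017) develop a robust optimization version of the two-moment approach. They build CLT-inspired uncertainty sets from the means and covariance matrix and derive closed-form orders. They then simulate expected costs under a distribution hidden from the firm and compare with other robust policies. Their work leaves a basic question open. *How close can a closed-form rule based on two moments come to the optimal policy that knows the distribution?*

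The ordinary CLT does not answer this question. An informed manager uses the distribution of future demand conditional on the whole history, and a long history can contain information that covariances do not reveal. In Section 5 we give a sum of $N$ independent bounded streams that is nearly normal in each period and uncorrelated across periods. It is nevertheless perfectly predictable after $N$ periods, and every two-moment policy can be made to lose a factor of order $n/N$.

We show that log-concavity of the streams removes this obstacle. Once $N$ is polylogarithmic in the horizon, every linear forecast error is nearly normal even after conditioning on the history. Provided that planned orders are rarely negative, the classical two-step rule is then nearly optimal among all policies.

### 1.1. Literature Review

Moment-based inventory control begins with Scarf (1958), and Perakis and Roels (2008) study single-period regret against an informed manager. Multiperiod robust models include Bertsimas and Thiele (2006), See and Sim (2010), and Xin and Goldberg (2022). The uncertainty sets of Mamani et al. (2017) follow Bandi and Bertsimas (2012). These multiperiod papers optimize a worst-case cost. We compare costs separately under each admissible distribution.

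The ordering rule that we analyze is classical. Veinott (1965), Johnson and Thompson (1975), and Graves (1999) study myopic and forecast-based base stock rules within specified demand models. Levi et al. (2007) obtain a factor of two for general correlated demand, using its conditional distributions.

Our probabilistic argument descends from the Fisher information inequality of Stam (1959). Johnson and Barron (2004) and Artstein et al. (2004) combine Fisher information with a Poincaré inequality to obtain rates of order $1/N$ in one dimension, and we borrow that combination. Their Fisher information bounds scale with the excess information of one summand, whereas ours depends on the initial information only through a logarithm. Using three summands to make the information finite is an idea of Bobkov et al. (2014).

In high dimension, the closest results are the entropy bounds of Courtade et al. (2019), where the initial information also enters logarithmically, and of Eldan et al. (2020). These bounds control a total over $n$ directions. They can describe an average period, but they say little about a specified forecast unless $N$ is at least of order $n$. Chernozhukov et al. (2017) obtain polylogarithmic dependence on dimension for probabilities of rectangles, which do not control conditional distributions.

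Our result without pooling applies the solution of Bourgain's slicing problem by Klartag and Lehec (2025). Bobkov and Madiman (2011) had related that problem to the entropy of log-concave vectors and processes. Shepp et al. (1980) used entropy to limit the gains from nonlinear prediction.

### 1.2. Contributions

- **Near-optimality from two moments.** For nonnegative pooled log-concave demand with a margin on planned orders, the relative loss of a closed-form rule is $O(\ln^3(2nN)/N)$ whenever this quantity is small (Theorem 2). To our knowledge, this is the first guarantee of this kind against a fully informed adaptive policy with polylogarithmic dependence on the horizon.

- **A CLT for forecasts.** For pooled log-concave vectors, the Fisher information matrix is within the same relative error of the inverse covariance matrix (Theorem 1). This also makes affine policies nearly optimal in unconstrained quadratic planning problems with linear observations of demand.

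- **A guarantee without pooling.** For nonnegative log-concave demand and zero lead time, the cost ratio is bounded in terms of the unit costs and the dispersion of the forecast error variances (Theorem 3).

- **Limits.** The rate $1/N$ cannot be improved, and Theorem 2 fails if either pooling or log-concavity is simply dropped (Proposition 1).

### 1.3. Paper Outline

Section 2 gives the model and the policy. Section 3 presents the CLT for forecasts, and Section 4 applies it. Section 5 treats demand without pooling and gives lower bounds. Section 6 concludes. Proofs are collected in the appendix.

## 2. Preliminaries

### 2.1. Notations

Demand is a random vector $d=(d_1,\dots,d_n)$ with mean $\mu$ and positive definite covariance matrix $\Sigma$. Initial inventory is zero, shortages are backordered, and the lead time is an integer $L$ with $0\le L<n$.

In each period $t=1,\dots,n-L$, a *policy* chooses an order $q_t\ge0$ as a measurable function of $d_1,\dots,d_{t-1}$. Write $D_t=\sum_{j\le t}d_j$ and $Q_t=\sum_{j\le t}q_j$. The expected cost is

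$$
\mathrm{Cost}(q)=\sum_{t=1}^{n-L}E\,\ell_t(D_{t+L}-Q_t),\qquad \ell_t(x)=s_t x^+ + h_t(-x)^+ .
$$

We scale the unit shortage and holding costs so that $s_t,h_t\in[b,1]$ for some $b>0$. Let $\mathrm{OPT}$ be the infimum of the cost over all policies, computed under the true distribution. A *two-moment policy* is selected from $\mu$, $\Sigma$, $L$, and the unit costs alone. It may depend on observed demands in any way.

Mamani et al. (2017) have $L=0$, constant $h$ and $s$, and a purchase cost $c$. Since $cQ_n=cD_n+c(Q_n-D_n)$, their costs with $c<s$ fit our model after using $h+c$ and $s-c$ in the last period. The remaining term $cED_n$ is common to all policies, and including it only improves our upper bounds on cost ratios.

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\preceq$ for the positive semidefinite order. The letter $C$ denotes universal constants, and $C_b$ denotes constants that depend only on $b$. Their values may change from line to line.

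### 2.2. Closed-Form Order Quantities

Let $\Sigma=TT'$ be the Cholesky factorization, and let $e=T^{-1}(d-\mu)$. The entries of $e$ are uncorrelated with unit variance, and $e_1,\dots,e_{t-1}$ carry the same information as $d_1,\dots,d_{t-1}$. Put $w_{tj}=\sum_{i\le t+L}T_{ij}$. The best linear forecast of $D_{t+L}$ in period $t$ and its error variance are

$$
\hat D_t=\sum_{i\le t+L}\mu_i+\sum_{j<t}w_{tj}e_j,\qquad \sigma_t^2=\sum_{j\ge t}w_{tj}^2>0 .
$$

Let $z_t=\Phi^{-1}(s_t/(s_t+h_t))$. Our policy is

$$
Y_t=\hat D_t+z_t\sigma_t,\qquad q_t^*=\max\{Y_t-Q^*_{t-1},\,0\}. \tag{1}
$$

We set $Y_0=0$ and call $Y_t-Y_{t-1}$ the *planned order*. The standardized forecast error is $Z_t=(D_{t+L}-\hat D_t)/\sigma_t$.

Policy (1) uses the same demand data as the rolling horizon rule of Mamani et al. (2017). It differs from that rule by regressing on past demand, and our guarantees concern (1).

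### 2.3. Pooled Log-Concave Demand

A random vector is *log-concave* if, on the affine hull of its support, it has a density $e^{-U}$ with $U$ convex and possibly infinite. Examples include normal vectors conditioned on a convex set, uniform distributions on convex uncertainty sets, and linear images of independent uniform or exponential variables.

**Definition 1.** For $N\ge2$, demand is *$N$-pooled* if it is a finite sum of independent log-concave vectors $X_i$ in $\mathbb R^n$ with $\operatorname{Cov}(X_i)\preceq\Sigma/N$ for every $i$.

A sum of $N$ independent, identically distributed log-concave streams is $N$-pooled. In general the streams may have different distributions, and each may have nonlinear dependence over time. Throughout,

$$\Lambda=\ln(2nN).$$

### 2.4. Known Results

We use the following facts.

**(F1)** Affine images and independent sums of log-concave vectors are log-concave.

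**(F2)** A log-concave variable $Z$ with mean zero and variance one has density at most one, and $P(|Z|>r)\le e^{1-r}$. The density bound implies $E|Z-z|\ge1/4$ for every $z$. The standard deviation of a nonnegative log-concave variable is at most its mean.

**(F3)** A log-concave density $p$ on $\mathbb R^n$ with mean zero and covariance $I$ satisfies $p(v)\ge e^{-Cn}\sup p$ for $|v|\le1/9$.

For (F1)–(F3), see Lovász and Vempala (2007, Section 5), and see Barlow and Proschan (1965) for the last statement in (F2).

**(F4)** (Klartag 2023.) There is a number $\psi$ with $1\le\psi\le C\ln(2n)$ such that every log-concave $X$ in $\mathbb R^n$ with covariance $S$ satisfies the Poincaré inequality

$$\operatorname{Var}f(X)\le\psi\,E[\nabla f(X)'S\,\nabla f(X)]$$

for all continuously differentiable Lipschitz functions $f$.

**(F5)** (Klartag and Lehec 2025.) There is a universal $C_0$ such that every log-concave density on $\mathbb R^k$ with covariance $S$ is at most $C_0^k(\det S)^{-1/2}$.

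**(F6)** (Tropp 2012.) Let $M$ be a finite sum of independent random $n\times n$ matrices, each between $0$ and $rI$, with $EM=mI$. Then $(m/2)I\preceq M\preceq(3m/2)I$ except with probability at most $2ne^{-m/(10r)}$.

## 3. A Central Limit Theorem for Forecasts

We first need a measure of how much variability a nonlinear policy can remove. Call $f$ a *test function* if it is continuously differentiable with bounded gradient.

**Definition 2.** A square-integrable random vector $W$ has *variance floor* $A\succeq0$ if every test function $f$ satisfies

$$
\operatorname{Var}f(W)\ge g'Ag,\qquad\text{where } g=E\nabla f(W). \tag{2}
$$

Inequality (2) is a form of the Cramér–Rao bound. For a smooth density, the largest floor is the inverse of the Fisher information matrix. Linear functions show that no floor exceeds the covariance matrix, and normal vectors attain this limit. Under invertible affine maps, floors transform as covariance matrices do.

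A uniform distribution on a cube has no nonzero floor. Our first lemma shows that three streams always produce a small one.

**Lemma 1.** *There is a universal $C_1\ge1$ such that the sum of any three independent log-concave vectors in $\mathbb R^n$, each with covariance at least $I$, has variance floor $I/(C_1n^2)$.*

The next lemma is the main step. It describes the effect of one more stream.

**Lemma 2.** *Suppose that $W$ has variance floor $A$. Let $X$ be log-concave and independent of $W$, with covariance $S\preceq\lambda A$ for some $\lambda>0$. Then $W+X$ has variance floor*

$$A+\frac{S}{1+\lambda\psi}.$$

Stam's inequality would add the floor of $X$, which may be zero. Lemma 2 adds a fraction of its covariance. For streams of comparable size, each one multiplies a small floor by a factor of $1+\Theta(1/\psi)$. The initial loss of $n^2$ is therefore recovered after $O(\psi\ln n)$ streams. Later streams contribute almost all of their covariance.

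**Theorem 1.** *There is a universal $C_2\ge1$ with the following property. If $d$ is $N$-pooled and*

$$\varepsilon:=C_2\Lambda^3/N\le1,$$

*then $d$ has variance floor $\Sigma/(1+\varepsilon)$.*

**Remark 1.** If there are exactly $N$ streams with a common covariance matrix, the grouping step in the proof is unnecessary. Then $\Lambda^3$ improves to $\Lambda^2$, here and in Theorem 2.

Theorem 1 controls each direction separately, so it applies to every forecast.

**Corollary 1.** *Under the assumptions of Theorem 1, let $O$ be any vector of linear functions of $d$. Let $Z$ be an affine function of $d$ with mean zero and variance one that is uncorrelated with $O$. Let $F(\cdot\mid O)$ be the conditional distribution function of $Z$. There is a random variable $\Delta=\Delta(O)$ with $E\Delta^2\le\varepsilon$ such that, almost surely,*

$$
\sup_x|F(x\mid O)-\Phi(x)|\le\Delta,\qquad \int|F(x\mid O)-\Phi(x)|\,dx\le\Delta. \tag{3}
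$$

The observation $O$ may contain $n-1$ exact measurements, with $n$ far larger than $N$. The whole vector $d$ can then be easy to distinguish from a normal vector. Corollary 1 says that this difference has little forecasting value.

## 4. Performance Guarantees for Pooled Demand

### 4.1. The Inventory Problem

Expected newsvendor cost is flat at its minimum. An error of size $\Delta$ in the distribution therefore costs only a multiple of $\Delta^2$.

**Lemma 3.** *Let $Z$ have distribution function $F$, with $\sup|F-\Phi|\le\Delta$ and $\int|F-\Phi|\le\Delta$. Then, for every $t$ and every real $y$,*

$$E\,\ell_t(Z-z_t)-E\,\ell_t(Z-y)\le12\Delta^2/b.$$

We must also account for the constraint $q_t\ge0$. If demand is about to collapse, a myopic rule can overstock even under a known distribution. The following condition excludes this case and can be checked from the data.

**Condition 1.** For every $t$, $\;E(Y_t-Y_{t-1})\ge3\Lambda\,\operatorname{sd}(Y_t-Y_{t-1})$.

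Our main result follows.

**Theorem 2.** *There is a constant $C_b$ with the following property. Suppose that demand is nonnegative and $N$-pooled, that Condition 1 holds, and that $N\ge C_b\Lambda^3$. Then policy (1) satisfies*

$$
\mathrm{Cost}(q^*)\le\Big(1+C_b\frac{\Lambda^3}{N}\Big)\mathrm{OPT}. \tag{4}
$$

*Moreover,*

$$
\Big|\mathrm{OPT}-\sum_t(s_t+h_t)\varphi(z_t)\sigma_t\Big|\le C_b\sqrt{\frac{\Lambda^3}{N}}\sum_t\sigma_t. \tag{5}
$$

The theorem requires no stationarity, Markov property, or decay of correlations. The state of the informed manager's dynamic program is the entire demand history. Nevertheless, (1) nearly solves that program, and (5) approximates its value in closed form.

**Remark 2.** If stock may be returned, so that negative orders are allowed, the proof gives (4) and (5) for the rule $Q_t=Y_t$. Neither Condition 1 nor nonnegative demand is then needed.

Pooling itself implies Condition 1 when mean demand does not fall abruptly.

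**Corollary 2.** *Suppose that demand is $N$-pooled with nonnegative streams, and that*

$$\mu_{t-1}+\mu_t+\dots+\mu_{t+L}\le\kappa\,\mu_{t+L}\qquad\text{for }t=1,\dots,n-L,$$

*where $\mu_0=0$. If $N\ge C_b(\Lambda^3+\kappa^2\Lambda^2)$, then (4) and (5) hold.*

For example, if $L=0$ and mean demand never falls by more than half between consecutive periods, we may take $\kappa=3$.

### 4.2. Other Planning Problems

Theorem 1 does not use the inventory structure. Its first further consequence concerns quadratic costs, as in the production smoothing model of Holt et al. (1955).

**Corollary 3.** *Under the assumptions of Theorem 1, consider minimizing $E|Mx+Pd+r|^2$ for given matrices $M,P$ and a vector $r$. Each decision $x_j$ may be any square-integrable function of a specified linear observation $B_jd$. Then the best affine policy, which depends on the distribution only through $\mu$ and $\Sigma$, costs at most $1+\varepsilon$ times the optimum.*

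The observations need not be nested, so different locations may see different demands. The second consequence concerns optimal values and requires no convexity.

**Corollary 4.** *Under the assumptions of Theorem 1, consider minimizing $E\,c(x,e)$, where $x$ lies in a fixed set and $x_t$ is a function of $e_1,\dots,e_{t-1}$. Suppose that $c\ge0$ is measurable, that the optimal value is finite, and that*

$$|c(x,e)-c(x,\tilde e)|\le\sum_t\lambda_t|e_t-\tilde e_t|\qquad\text{for all }x,e,\tilde e.$$

*Replacing demand by the normal vector with the same mean and covariance changes the optimal value by at most $\sqrt\varepsilon\sum_t\lambda_t$.*

## 5. Demand Without Pooling and Lower Bounds

A dominant customer or a market-wide shock can violate Definition 1. Log-concavity of total demand still limits the value of knowing the distribution.

**Theorem 3.** *Let $L=0$, let $d$ be nonnegative and log-concave, and let $\underline\sigma=\min_t\sigma_t$. Then policy (1) satisfies*

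$$
\mathrm{Cost}(q^*)\le C_b\Big(\frac1n\sum_{t=1}^n\frac{\sigma_t^2}{\underline\sigma^2}\Big)\mathrm{OPT}.
$$

Condition 1 is not needed here. The factor in parentheses equals one when the one-step forecast error variances are equal. For a stationary covariance sequence, $\sigma_t$ is nonincreasing, and the factor tends to one as $n\to\infty$ whenever $\lim_t\sigma_t>0$.

The next result applies to every two-moment policy, however complex.

**Proposition 1.** *Let $L=0$ and $h_t=s_t=1$. For every two-moment policy, there are nonnegative demands of each of the following kinds.*

*(a) For $n=1$ and every sufficiently large $N$, demand is $N$-pooled and the policy costs at least $(1+c/N)\mathrm{OPT}$, where $c>0$ is universal.*

*(b) For every $n\ge2$, demand is log-concave and the policy costs at least $(\sqrt n/20)\mathrm{OPT}$.*

*(c) For all integers $n>N\ge1$, demand is a sum of $N$ independent, identically distributed bounded streams with covariance $I$, and the policy costs at least $(n/(\sqrt3N))\mathrm{OPT}$.*

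Part (a) shows that the rate in Theorem 2 is optimal up to logarithms. Part (b) shows that some restriction on the covariance is necessary in Theorem 3. Part (c) shows that, without an assumption on the shape of the streams, the number of streams must grow at least linearly with the horizon.

## 6. Managerial Implications and Conclusion

A firm that serves many independent log-concave demand streams, and whose planned orders are rarely negative, gains little by modeling total demand beyond its means and covariances. Up to logarithms, the attainable saving is of order $1/N$ of holding and shortage costs. This bound covers every nonlinear forecasting method based on the history of total demand. For a single log-concave stream, by contrast, distributional knowledge can reduce cost by a factor of order $\sqrt n$.

The results have several limits. The benchmark observes only totals, so customer-level histories may still be valuable. Log-concavity in our sense excludes discrete and intermittent demand. We have not computed the constants, so the theorems give rates and not numerical thresholds. Finally, we do not know whether the logarithms in $n$ are necessary, or whether two-moment policies have comparable guarantees under fixed ordering costs or binding order capacities.

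## Appendix. Proofs

### Proof of Lemma 1

Adding an independent normal vector with covariance $\eta I$ to each summand preserves the hypotheses, and both sides of (2) converge as $\eta\to0$. We may therefore assume that each density $p_i$ is a convolution with a normal density. It is then positive and smooth, and its derivatives vanish at infinity and have finite absolute moments.

First consider such a density $p=e^{-U}$ with mean zero and covariance $I$. For $|v|\le1/9$, convexity and (F3) give

$$\nabla U(x)'(v-x)\le U(v)-U(x)\le Cn.$$

Maximizing over $v$ yields $|\nabla U(x)|/9\le x'\nabla U(x)+Cn$. Integration by parts gives $\int x'\nabla U\,p=n$, and hence $\int|\nabla p|\le Cn$. Each summand is the image of such a vector under an affine map whose inverse does not increase distances. Thus $\int|\partial_up_i|\le Cn$ for every unit vector $u$.

Now let $p=p_1*p_2*p_3$. Since $\partial_u^3p=\partial_up_1*\partial_up_2*\partial_up_3$,

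$$\int|\partial_u^3p|\le(Cn)^3. \tag{6}$$

Fix $y\perp u$ and put $k(r)=p(y+ru)$. This function is positive, unimodal, and vanishes at infinity. Let $m=\max k$ and $M=\sup|k''|\le\int|k'''|$. Taylor's inequality gives $0\le k(r)+k'(r)a+Ma^2/2$ for every real $a$, so $(k')^2\le2Mk$. By unimodality,

$$\int\frac{(k')^2}{k}\le\sqrt{2M}\int\frac{|k'|}{\sqrt k}=4\sqrt{2Mm}.$$

Taylor's inequality at the mode also gives

$$\int k\ge\int(m-Mr^2/2)^+dr\ge m^{3/2}M^{-1/2}.$$

Combining these bounds,

$$\int\frac{(k')^2}{k}\le6\Big(\int|k'''|\Big)^{2/3}\Big(\int k\Big)^{1/3}.$$

Integrate over $y$, and apply Hölder's inequality and (6). This gives $\int(\partial_up)^2/p\le C_1n^2$.

Finally, let $f$ be a test function and $g=\int p\,\nabla f$. Then $u'g=-\int(f-Ef)\,\partial_up$. By Cauchy–Schwarz, $(u'g)^2\le C_1n^2\operatorname{Var}f$. Maximizing over $u$ proves the lemma. ∎

### Proof of Lemma 2

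Let $f$ be a test function. Define

$$F(x)=Ef(W+x),\qquad g=E\nabla f(W+X),\qquad R(x)=F(x)-g'x.$$

Both $F$ and $R$ are test functions, and $E\nabla R(X)=0$. Apply the floor of $W$ conditionally on $X$. By the law of total variance,

$$
\begin{aligned}
\operatorname{Var}f(W+X)&\ge\operatorname{Var}F(X)+E[\nabla F(X)'A\nabla F(X)]\\
&=\operatorname{Var}F(X)+g'Ag+E[\nabla R(X)'A\nabla R(X)]\\
&\ge g'Ag+\operatorname{Var}F(X)+\frac{\operatorname{Var}R(X)}{\lambda\psi}.
\end{aligned}
$$

The last step uses $A\succeq S/\lambda$ and (F4). Since $g'X=F(X)-R(X)$, the triangle and Cauchy–Schwarz inequalities give

$$
g'Sg\le\big(\operatorname{sd}F(X)+\operatorname{sd}R(X)\big)^2\le(1+\lambda\psi)\Big(\operatorname{Var}F(X)+\frac{\operatorname{Var}R(X)}{\lambda\psi}\Big).
$$

The two displays prove the lemma. ∎

### Proof of Theorem 1

*Grouping.* After an affine change of variables, assume that $\Sigma=I$. Let $K=\lfloor N/(20\Lambda)\rfloor$. If $C_2$ is large enough, the assumption $\varepsilon\le1$ gives $K\ge N/(40\Lambda)\ge3$.

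Assign each stream independently and uniformly to one of $K$ groups. Apply (F6) to the total covariance of each group, with $m=1/K$ and $r=1/N$. The probability that some group violates the bounds in (F6) is at most

$$2nKe^{-N/(10K)}\le2nN e^{-2\Lambda}<1.$$

Fix an assignment with no violation and rescale. By (F1), demand is now a sum of $K$ independent log-concave vectors with covariances $I\preceq S_k\preceq3I$. In these coordinates, $\Sigma=\sum_kS_k\succeq KI$.

*Recursion.* Set $a_3=1/(C_1n^2)$ and $A_3=a_3I$. For $3\le k<K$, define

$$
\omega_k=\frac{a_k}{a_k+3\psi},\qquad a_{k+1}=a_k+\omega_k,\qquad A_{k+1}=A_k+\omega_kS_{k+1}.
$$

By induction, $A_k\succeq a_kI$, and so $S_{k+1}\preceq(3/a_k)A_k$. Lemmas 1 and 2 then show that $A_k$ is a floor for the sum of the first $k$ groups.

It remains to bound the covariance that is lost. We have $\omega_k/a_k\le1$, and $x\le2\ln(1+x)$ on $[0,1]$. Hence

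$$1-\omega_k=3\psi\,\frac{\omega_k}{a_k}\le6\psi\ln\frac{a_{k+1}}{a_k}.$$

These bounds telescope. Since $a_K\le K$,

$$
\Sigma-A_K\preceq\Big(9+3\sum_{k=3}^{K-1}(1-\omega_k)\Big)I\preceq\frac{9+18\psi\ln(C_1n^2K)}{K}\,\Sigma .
$$

The last fraction is at most $C\Lambda^2/K\le C\Lambda^3/N$. For large enough $C_2$, it is at most $\varepsilon/2$. Therefore $A_K\succeq(1-\varepsilon/2)\Sigma\succeq\Sigma/(1+\varepsilon)$. ∎

### Proof of Corollary 1

Write $O=Bd$ and $Z=a'(d-\mu)$, so that $B\Sigma a=0$ and $a'\Sigma a=1$. Let $f(o,z)$ be a test function. The expected gradient of $f(O,Z)$ with respect to $d$ is $g=B'E\nabla_of+aE\partial_zf$, and it satisfies $g'\Sigma g\ge(E\partial_zf)^2$. Theorem 1 gives

$$(E\partial_zf)^2\le(1+\varepsilon)Ef^2.$$

By the Riesz representation theorem, there is a function $\rho=\rho(O,Z)$ with $E\rho^2\le1+\varepsilon$ and $E\partial_zf=E[\rho f]$ for all test functions. Taking $f=z$ gives $E[\rho Z]=1$, and therefore $E(\rho-Z)^2\le\varepsilon$. Set $\Delta=E[\,|\rho-Z|\mid O]$. Jensen's inequality gives $E\Delta^2\le\varepsilon$.

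We now use Stein's method. The function

$$k_x(z)=\frac{\Phi(\min\{z,x\})\,\big(1-\Phi(\max\{z,x\})\big)}{\varphi(z)}$$

satisfies $k_x'(z)-zk_x(z)=\mathbf 1\{z\le x\}-\Phi(x)$ for $z\ne x$, with $0\le k_x\le1$ and $|k_x'|\le1$ (Chen et al. 2011, Lemmas 2.2 and 2.3). Moreover, $\int k_x(z)\,dx=1$ for every $z$, because

$$\int_{-\infty}^z\Phi=z\Phi(z)+\varphi(z),\qquad\int_z^\infty(1-\Phi)=\varphi(z)-z(1-\Phi(z)).$$

Apply the identity for $\rho$ to $f(o,z)=\chi(o)k_x(z)$, where $\chi$ is any bounded test function. This is justified by smoothing $k_x$ and using dominated convergence, since $P(Z=x)=0$. Because $\chi$ is arbitrary, almost surely

$$F(x\mid O)-\Phi(x)=E[(\rho-Z)k_x(Z)\mid O].$$

With a regular conditional distribution, both sides are right-continuous in $x$, so the identity holds for all $x$ simultaneously. The bound $0\le k_x\le1$ gives the first part of (3). Taking absolute values and integrating over $x$ gives the second. ∎

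### Proof of Lemma 3

Drop the index $t$. Put $\beta=s/(s+h)=\Phi(z)$ and $\gamma=\min\{\beta,1-\beta\}\ge b/2$. The difference to be bounded equals

$$(s+h)\int_z^y(\beta-F(x))\,dx.$$

We treat $y>z$, since the other case is symmetric. The integrand is at most $|\Phi(x)-F(x)|$, so the integral is at most $\Delta$. If $\Delta>\gamma/2$, this is at most $2\Delta^2/\gamma$.

Now let $\Delta\le\gamma/2$. The integrand is at most $\Delta$, and it is positive only where $\beta\le\Phi(x)\le\beta+\Delta$. Concavity of $\varphi\circ\Phi^{-1}$ gives $\varphi\ge\sqrt{2/\pi}\min\{\Phi,1-\Phi\}$. Thus $\varphi\ge\gamma/\sqrt{2\pi}$ on that interval, and its length is at most $\sqrt{2\pi}\Delta/\gamma$.

In both cases the integral is at most $3\Delta^2/\gamma$. The lemma follows because $s+h\le2$. ∎

### Proof of Theorem 2

We take $C_b$ large enough that $\varepsilon\le b^2/96$. Let

$$H=\sum_t\sigma_tE\,\ell_t(Z_t-z_t)$$

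be the cost of the possibly infeasible rule $Q_t=Y_t$. Each $Z_t$ is log-concave with mean zero and variance one, so (F2) gives

$$H\ge\frac b4\sum_t\sigma_t. \tag{7}$$

*Lower bound.* Under any policy, $D_{t+L}-Q_t=\sigma_t(Z_t-y_t)$, where $y_t$ is a function of $O=(d_1,\dots,d_{t-1})$. The variable $Z_t$ is uncorrelated with $O$. Apply Corollary 1, and then apply Lemma 3 conditionally on $O$. Summing over $t$ and using (7),

$$\mathrm{OPT}\ge H-\frac{12\varepsilon}{b}\sum_t\sigma_t\ge\Big(1-\frac{48\varepsilon}{b^2}\Big)H. \tag{8}$$

*Upper bound.* Policy (1) has $Q_t^*=\max\{0,Y_1,\dots,Y_t\}$. Let $\mathcal B$ be the event that some planned order is negative. Outside $\mathcal B$, we have $Q^*_t=Y_t$ for all $t$. Planned orders are affine in $d$ and hence log-concave. Condition 1 and (F2) give $P(\mathcal B)\le ne^{1-3\Lambda}$, so $n\sqrt{P(\mathcal B)}\le1/N$.

Since $Q_t^*\ge Y_t$, shortages are never larger than under the rule $Q_t=Y_t$. Since demand is nonnegative, the inventory satisfies

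$$(Q_t^*-D_{t+L})^+\le\max_{j\le t}(Y_j-D_{j+L})^+\le\sum_j\sigma_j|z_j-Z_j|.$$

By Cauchy–Schwarz and $|z_j|\le C_b$,

$$
\mathrm{Cost}(q^*)\le H+n\sqrt{P(\mathcal B)}\sum_j\sigma_j\sqrt{1+z_j^2}\le H+\frac{C_b}{N}\sum_j\sigma_j. \tag{9}
$$

Inequalities (7)–(9) prove (4).

They also give $|\mathrm{OPT}-H|\le C_b\varepsilon\sum_t\sigma_t$. For a standard normal variable $G$, we have $E\,\ell_t(G-z_t)=(s_t+h_t)\varphi(z_t)$. Since $\ell_t$ is 1-Lipschitz, the second part of (3) shows that $E\,\ell_t(Z_t-z_t)$ differs from this value by at most $E\Delta\le\sqrt\varepsilon$. This proves (5). ∎

### Proof of Corollary 2

Consider any sum of demands over a set of periods, with mean $m$ and standard deviation $v$. Let $m_i$ and $v_i$ be the corresponding quantities for stream $i$. Then $v_i\le m_i$ by (F2), and $v_i\le v/\sqrt N$ by Definition 1. Hence $v^2=\sum_iv_i^2\le vm/\sqrt N$, which gives $v\le m/\sqrt N$.

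Since $\sigma_t\le\operatorname{sd}(d_t+\dots+d_{t+L})$, each of $\sigma_t$, $\sigma_{t-1}$, and $\operatorname{sd}(d_{t+L})$ is at most $\theta_t=\kappa\mu_{t+L}/\sqrt N$. For $t\ge2$,

$$Y_t-Y_{t-1}=d_{t+L}+\sigma_t(z_t-Z_t)-\sigma_{t-1}(z_{t-1}-Z_{t-1}).$$

Let $\bar z=\max_t|z_t|$. This planned order has mean at least $\mu_{t+L}-2\bar z\theta_t$ and standard deviation at most $3\theta_t$. The first planned order is deterministic and is at least $\mu_{1+L}-\bar z\theta_1$. Condition 1 therefore holds once $\sqrt N\ge\kappa(2\bar z+9\Lambda)$, and Theorem 2 applies. ∎

### Proof of Corollary 3

Test functions are dense in $L^2$ of the distribution of $B_jd$. It therefore suffices to compare with policies $x_j=f_j(B_jd)$ in which each $f_j$ is a test function. Replace $x_j$ by

$$Ef_j+(E\nabla f_j)'B_j(d-\mu),$$

which is affine and uses the same observation.

Let $f(d)$ be a coordinate of $Mx+Pd+r$, and let $g=E\nabla f$. The replacement turns this coordinate into $Ef+g'(d-\mu)$. By Theorem 1, its second moment is $(Ef)^2+g'\Sigma g\le(1+\varepsilon)Ef^2$. Sum over coordinates. ∎

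### Proof of Corollary 4

We use the Knothe–Rosenblatt coupling, as in Backhoff et al. (2017). Let $F_t$ be the conditional distribution function of $e_t$ given $e_1,\dots,e_{t-1}$, and set $G_t=\Phi^{-1}(F_t(e_t))$. By log-concavity, $F_t$ is continuous and strictly increasing on its support. The $G_t$ are therefore independent standard normal variables that generate the same filtration as the $e_t$, up to null sets. Thus the two problems have the same policies.

By Corollary 1, $E|e_t-G_t|=E\int|F_t-\Phi|\le\sqrt\varepsilon$. The expected cost of each policy consequently differs between the two problems by at most $\sqrt\varepsilon\sum_t\lambda_t$. ∎

### Proof of Theorem 3

Consider a block of $k$ consecutive demands. The determinant of its covariance matrix is the product of the successive linear prediction error variances within the block. Each of these is at least $\underline\sigma^2$, because using fewer predictors cannot reduce the error. By (F5), the block has density at most $(C_0/\underline\sigma)^k$. Put $\theta=\underline\sigma/(4eC_0)$.

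*Lower bound.* Under any policy, $R_t=D_t-Q_t$ equals $d_t$ plus a function of earlier demands. By Fubini's theorem, the map $d\mapsto R$ preserves Lebesgue measure. The $\ell_1$ ball of radius $\theta n$ has volume $(2\theta n)^n/n!\le(2e\theta)^n$. Hence $P(\sum_t|R_t|\le\theta n)\le2^{-n}$, and

$$\mathrm{OPT}\ge b\theta n/2. \tag{10}$$

*Upper bound.* Let $x_j=Y_j-D_j$ and $W_{jk}=D_{j+k}-D_j$. Then $Ex_j^2=\sigma_j^2(1+z_j^2)$. We have $Q_t^*\ge Y_t$ and $(Q_t^*-D_t)^+\le\sum_{j\le t}(Y_j-D_t)^+$. Therefore

$$\mathrm{Cost}(q^*)\le\sum_{j=1}^n\Big(E|x_j|+\sum_{k=1}^{n-j}E(x_j-W_{jk})^+\Big).$$

Demand is nonnegative, so the event $W_{jk}\le\theta k$ confines a block of $k$ demands to a simplex of volume $(\theta k)^k/k!\le(e\theta)^k$. Its probability is thus at most $4^{-k}$. Splitting on this event and using Cauchy–Schwarz,

$$E(x_j-W_{jk})^+\le E(x_j-\theta k)^++2^{-k}(Ex_j^2)^{1/2}.$$

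Since $\sum_{k\ge1}(x-\theta k)^+\le x^2/(2\theta)$, we obtain

$$\mathrm{Cost}(q^*)\le\sum_j\Big(2(Ex_j^2)^{1/2}+\frac{Ex_j^2}{2\theta}\Big)\le C_b\sum_j\frac{\sigma_j^2}{\underline\sigma}.$$

Comparing with (10) proves the theorem. ∎

### Proof of Proposition 1

*(a)* Let the $N$ streams be either all uniform on $[2-\sqrt3,2+\sqrt3]$ or all distributed as one plus a standard exponential variable. Both totals have mean $2N$ and variance $N$. Their medians are $2N$ and $2N-1/3+o(1)$, respectively (Choi 1994). For large $N$, any order is therefore at distance at least $1/7$ from one of the medians.

By the local CLT, both densities are at least $1/(3\sqrt N)$ on $[2N-1,2N+1]$ for large $N$. The expected cost is convex in the order, and its second derivative is twice the density. The excess cost under one of the distributions is thus at least $1/(147\sqrt N)$. In both cases $\mathrm{OPT}\le\sqrt N$.

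*(b)* Let $U$ be uniform on $[-\sqrt3,\sqrt3]^n$. Let $(V_1,\dots,V_{n-1},Z)$ be its coordinates in an orthonormal basis, with $Z=\sum_iU_i/\sqrt n$. Fix $m\ge2\sqrt{3n}$ and define two demand vectors by

$$d_t=m+V_t/n^2\quad(t<n),\qquad d_n=m\pm Z.$$

They are nonnegative and log-concave, and they have the same mean and covariance. A two-moment policy makes the same last decision under both. Since $(|Z-y|+|Z+y|)/2\ge|Z|$, it costs at least $E|Z|\ge1/4$ under one of them.

Given $V$, the variable $Z$ lies in an interval of length $\sqrt n(2\sqrt3-\max_iU_i+\min_iU_i)$. The expected length is $4\sqrt{3n}/(n+1)$. Let $\zeta(V)$ be the midpoint. An informed manager can use $Q_t=D_{t-1}+m$ for $t<n$ and $Q_n=D_{n-1}+m\pm\zeta(V)$. These orders are nonnegative by the choice of $m$. Hence $\mathrm{OPT}\le1/n+2\sqrt{3/n}\le5/\sqrt n$.

*(c)* Let $\Theta_1,\dots,\Theta_N$ be independent and uniform on $[0,\pi]$. Fix $m\ge3$ and signs $\eta\in\{-1,1\}^n$. Stream $i$ has demand $m+\eta_t\sqrt2\cos(t\Theta_i)$ in period $t$. For every $\eta$, each stream has mean $m$ in every period and covariance $I$.

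Put $S_t=\sqrt2\sum_i\cos(t\Theta_i)$. Since $ES_t^2=N$ and $ES_t^4\le3N^2$, Hölder's inequality gives $E|S_t|\ge\sqrt{N/3}$. If $\eta$ is drawn uniformly, then $\eta_t$ is independent of $S_t$ and the demand history. By the inequality used in (b), a two-moment policy costs at least $n\sqrt{N/3}$ on average, and hence for some $\eta$.

An informed manager knows $\eta$. The function $\cos(t\Theta)$ is a polynomial of degree exactly $t$ in $\cos\Theta$. The first $N$ demands therefore reveal the first $N$ power sums of the numbers $\cos\Theta_i$. By Newton's identities, these sums determine the numbers up to order, and so they determine all future demand.

The manager can use $Q_t=D_{t-1}+Nm$ for $t\le N$ and $Q_t=D_t$ afterward. The order in period $N+1$ is at least $N(m-2\sqrt2)>0$, and the other orders are also nonnegative. Each of the first $N$ periods costs at most $\sqrt N$ in expectation, and later periods cost nothing. Thus $\mathrm{OPT}\le N^{3/2}$. ∎
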